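\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ws}{\tilde{\mathbf{w}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Um}{U_{\mathrm{med}}}

\begin{document}

\title{Fast Workers and Random Stragglers Together:\\ An $\varepsilon^{-4/3}$ Round Complexity for Lipschitz Convex Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under heterogeneous synchronization, all workers compute until a round ends, so they complete different numbers of local updates. We ask how much such a round is worth to the best algorithm. We consider convex Lipschitz losses with arbitrarily heterogeneous data in unrestricted dimension, and update counts that are exchangeable across workers and redrawn independently in each round. We define an explicit effective number $W$ of local updates per round and prove that every randomized algorithm needs $\Omega(\varepsilon^{-2}/W)$ rounds to reach accuracy $\varepsilon$. A new scheme, MLSyn, matches this bound up to logarithmic factors when the counts are not positively correlated and satisfy a unimodality condition. These conditions hold for two-speed, Poisson and power-law counts. The formula reveals a joint effect of fast workers and stragglers. Suppose that there are at least $\varepsilon^{-2}$ workers, that one random worker per round completes at least $\varepsilon^{-2/3}$ updates, and that all others complete one. Then $\Omega(\varepsilon^{-2})$ rounds are necessary if either the stragglers' updates or the fast worker's additional updates are discarded. If both are kept, the optimal number of rounds is $\tilde\Theta(\varepsilon^{-4/3})$.
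\end{abstract}

\begin{IEEEkeywords}
Local SGD, heterogeneous synchronization, stragglers, min-max complexity
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{ocal} stochastic gradient descent (local SGD) saves communication by letting each worker take several steps before it contacts the parameter server (PS) \cite{mcmahan}. When the workers run at different speeds, prescribing a common number of steps is wasteful. Either the fast workers wait, or the partial work of the stragglers is lost.

The STSyn scheme of Zhu, Zhang and Wang \cite{stsyn} avoids both losses. All workers compute until the $K$th fastest has completed $U$ updates, and every completed update is aggregated. The experiments in \cite{stsyn} suggest that the additional updates of the fast workers and those of the stragglers reinforce each other. The convergence rate stated there for smooth nonconvex losses, however, has the same order as that of $K$ workers taking $U$ steps each. This leaves the central question open: can the additional updates change the order of the number of rounds, and by how much?

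We study this question for convex Lipschitz losses. Write $z=GR/\varepsilon$, where $G$ bounds the gradients, $R$ is the radius of the domain and $\varepsilon$ is the target accuracy. Serial SGD needs order $z^2$ updates.

\textbf{Optimal Rates with Equal Counts:} If every worker computes one subgradient per round, order $z^2$ rounds are necessary in high dimension, however many workers there are \cite{nemirovski,graph,bubeck}. If every worker takes many local steps, order $z$ rounds suffice \cite{lan,scaman} and are necessary \cite{arjevani,scaman}. If one of $M$ workers is visited at a time and solves a proximal problem exactly, the optimal number of visits is $\tilde\Theta(\min\{z^2,M+\sqrt M z\})$ \cite{ws}. For smooth losses with equal counts, min-max rates are studied in \cite{wbss,wps,patel}.

\textbf{Unequal Counts and Stragglers:} FedProx \cite{fedprox}, FedNova \cite{fednova} and the schemes in \cite{ruan,horizon} accept unequal amounts of local work, and come with guarantees for their particular aggregation rules. Optimal time complexities for workers of unequal speed are derived in \cite{tr,tyurin,bridging,begunov}. Their basic models let a worker communicate after every gradient, so they do not determine the value of several local updates inside one round. For heterogeneous nonsmooth convex losses, the method of \cite{tyurin} takes order $z^2$ iterations. To our knowledge, no earlier result improves on $z^2$ rounds when $M\geq z^2$, one random worker per round is fast, and the others complete one update.

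\subsection{Our Contributions}
All our results concern convex Lipschitz losses in unrestricted dimension. The counts are exchangeable across workers and independent across rounds.
\begin{itemize}
\item First, we define the \emph{effective number of local updates} $W(z)$ in (\ref{W}). We prove that every randomized algorithm needs $\Omega(z^2/W(z))$ rounds, even with exact subgradients (Theorem~\ref{lower}).
\item Second, we propose a multilevel synchronization scheme, MLSyn. It needs $\tilde O(z^2/W(z))$ rounds with stochastic subgradients, provided that the counts are not positively correlated and satisfy a unimodality condition (Theorem~\ref{upper}). Each worker uploads at most one vector per round.
\item Finally, we evaluate the formula. With $M\geq z^2$, one fast worker completing at least $z^{2/3}$ updates, and stragglers completing one, the optimal number of rounds is $\tilde\Theta(z^{4/3})$. Either resource alone requires $\Omega(z^2)$. With exponential update times and a fixed deadline of at least one mean update time, in contrast, the gain over equal counts is at most polylogarithmic.
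\end{itemize}

Section II sets up the problem, and Section III develops MLSyn. The main theorems are in Section IV and are applied in Section V. Section VI lists what remains open. The longer proofs are in the appendices.

\textbf{Notations:} Vectors are boldface, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1\{\cdot\}$ is an indicator. We write $a\asymp b$ if $a/b$ lies between two universal positive constants. A tilde on $O$ or $\Theta$ hides powers of $\log z$.

\section{Problem Formulation}
\subsection{System Model}
A PS and $M\geq2$ workers minimize
\begin{equation}
F(\w)=\frac1M\sum_{m=1}^M F_m(\w)
\end{equation}
over the ball $\mathcal W=\{\w\in\mathbb R^d:\|\w\|\leq R\}$. Let $F^*$ be the minimum. Only worker $m$ has access to $F_m$. A \emph{local update} is one stochastic subgradient evaluation, with a fresh sample, at any point of $\mathbb R^d$.

\begin{assumption}[Convexity and Bounded Gradients]\label{a1}
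Each $F_m:\mathbb R^d\to\mathbb R$ is convex. A local update of worker $m$ at $\w$ returns $\g$ with $\E\g\in\partial F_m(\w)$ and $\E\|\g\|^2\leq G^2$.
\end{assumption}

In particular, each $F_m$ is $G$-Lipschitz. No other relation between the local losses is assumed.

In round $j$, worker $m$ completes a finite number $U_m^j\geq0$ of local updates in sequence. Each query may depend on everything observed by any worker in earlier rounds, and on the worker's own earlier answers in the current round. After $J$ rounds the PS outputs $\hat\w\in\mathcal W$. Algorithms may be randomized. They know $G$, $R$, $\varepsilon$ and the law of the counts.

\begin{assumption}[Random Stragglers]\label{a2}
The vectors $(U_1^j,\dots,U_M^j)$ are exchangeable, i.i.d.\ across rounds, and independent of the data samples and of the algorithm's randomness. Moreover, $\Pr(U_1^j\geq1)>0$.
\end{assumption}

We drop the index $j$ when it is irrelevant and write
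\begin{equation}
S(u)=M\Pr(U_1\geq u)
\end{equation}
for the average number of workers that complete at least $u$ updates.

\subsection{Preliminaries}
The following three schedules satisfy Assumption~\ref{a2}.

\textbf{Permuted Profile.} Fixed counts $U_{(1)}\geq\dots\geq U_{(M)}$ are assigned to the workers by a fresh uniform permutation in each round. The STSyn rule produces this schedule when the set of speeds is fixed but their owners change at random.

\textbf{Fixed Deadline.} Independent, statistically identical workers compute for a fixed time, so the counts are i.i.d. They are Poisson for the exponential update times of \cite{stsyn}.

\textbf{$K$-of-$M$ Rule with I.I.D.\ Update Times.} This is the schedule analyzed in \cite{stsyn}. Our lower bound covers it. Our upper bound need not, because a random round length can correlate the counts positively.

\subsection{Performance Metric}
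For a given schedule, the wall-clock time and the communication cost defined in \cite{stsyn} are on average proportional to the number of rounds. We therefore study $J^*(\varepsilon)$, the least $J$ with the following property: in every dimension, some $J$-round algorithm guarantees $\E F(\hat\w)-F^*\leq\varepsilon$ on all problems satisfying Assumption~\ref{a1}.

\section{Local SGD with Multilevel Synchronization (MLSyn)}
We rescale so that $G=R=1$. MLSyn minimizes the average $f=\frac1M\sum_m f_m$ of the Moreau envelopes
\begin{equation}
f_m(\y)=\min_{\w\in\mathbb R^d}\Big\{F_m(\w)+\frac\lambda2\|\w-\y\|^2\Big\}.\label{moreau}
\end{equation}
We use the following standard facts. The function $f_m$ is convex, $1$-Lipschitz and $\lambda$-smooth, and $F_m-\frac1{2\lambda}\leq f_m\leq F_m$. If $\mathbf p$ is the minimizer in (\ref{moreau}), then $\nabla f_m(\y)=\lambda(\y-\mathbf p)\in\partial F_m(\mathbf p)$.

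\textbf{Local Routine.} Given a center $\y$, worker $m$ sets $\h_m^0=\mathbf 0$. For $u=1,2,\dots$, it obtains a stochastic subgradient $\g_m^u$ at the point $\y-\h_m^{u-1}/\lambda$ and sets
\begin{equation}
\h_m^u=\h_m^{u-1}+\frac2{u+1}\big(\g_m^u-\h_m^{u-1}\big).\label{local}
\end{equation}
This is SGD on the objective in (\ref{moreau}), and $\h_m^u$ estimates $\nabla f_m(\y)$. The worker does not need to know when it will be interrupted.

\textbf{Snapshot Rounds.} The PS broadcasts a snapshot $\ws$. For $t$ consecutive rounds, each worker continues a single run of (\ref{local}) centered at $\ws$. Its last value is its control variate $\cc_m$. The PS keeps $\bar\cc=\frac1M\sum_m\cc_m$.

\textbf{Descent Rounds.} Let $k\leq D$ be powers of two. The PS broadcasts $\y$, and each worker starts a new run of (\ref{local}) centered at $\y$. When the round ends, the worker uploads
\begin{align}
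\mathbf q_m={}&\frac{\mathbf 1\{U_m\geq k\}}{S(k)}\big(\h_m^k-\cc_m\big)\notag\\
&+\sum_{u\in\{2k,4k,\dots,D\}}\frac{\mathbf 1\{U_m\geq u\}}{S(u)}\big(\h_m^u-\h_m^{u/2}\big).\label{message}
\end{align}
The PS takes an accelerated step along $\g=\bar\cc+\sum_m\mathbf q_m$. Algorithm~\ref{alg} describes one run, with $\Pi$ denoting projection onto $\mathcal W$. The first run starts at $\mathbf 0$, and each later run starts at the output of the previous one.

\begin{algorithm}[t]
\caption{One run of MLSyn}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\w^0\in\mathcal W$ and parameters $\lambda,k,D,t,T,\alpha,\theta,\tau$
\STATE Set $\vv^0=\ws=\w^0$
\FOR{$j=0,\dots,T-1$}
\IF{$t$ divides $j$}
\STATE If $j>0$, set $\ws=\frac1t\sum_{i=j-t+1}^{j}\w^i$
\STATE Perform $t$ snapshot rounds at $\ws$
\ENDIF
\STATE $\y=\theta\vv^j+\tau\ws+(1-\theta-\tau)\w^j$
\STATE Perform one descent round at $\y$ to obtain $\g$
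\STATE $\vv^{j+1}=\Pi(\vv^j-\alpha\g)$
\STATE $\w^{j+1}=\theta\vv^{j+1}+\tau\ws+(1-\theta-\tau)\w^j$
\ENDFOR
\STATE \textbf{Output:} $\frac1T\sum_{j=1}^T\w^j$
\end{algorithmic}
\end{algorithm}

\textit{Merits of MLSyn:} A fast worker estimates its own envelope gradient accurately, but it represents only one data distribution. The stragglers represent all distributions, but they need several rounds to produce even a rough estimate. In (\ref{message}) their estimates serve only as control variates, so their errors add variance and no bias.

The ingredients have the following origins. The proximal local objective is that of FedProx \cite{fedprox}, and per-worker control variates appear in SCAFFOLD \cite{scaffold}. The PS recursion is a variant of Katyusha \cite{katyusha}, which was applied to exact Moreau envelopes in \cite{ws}. In distributed SVRG \cite{dsvrg}, all machines compute a snapshot gradient and one machine takes the inner steps. The telescoping sum is a multilevel Monte Carlo estimator, which was applied to envelope gradients in \cite{asi}. Here its levels are selected by the straggling process. We treat the remaining bias as an inexact oracle in the sense of \cite{devolder}.

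\section{Performance Analysis}
\subsection{Effective Number of Local Updates}
For $z\geq1$, define
\begin{equation}
W(z)=\min_{1\leq P\leq\min\{M,z^2\}}\ \sum_{u=1}^{\lfloor z/\sqrt P\rfloor}\min\{P,S(u)\},\label{W}
\end{equation}
where $P$ is an integer. For a permuted profile, the sum equals
\begin{equation}
\sum_{i=1}^P\min\big\{U_{(i)},\lfloor z/\sqrt P\rfloor\big\}.
\end{equation}
In words, keep the $P$ fastest workers, credit each with at most $z/\sqrt P$ updates, and take the least favorable $P$.

The function $W$ is nondecreasing. To see this, let $1\leq z'\leq z$ and let $P$ be admissible for $z$. If $P\leq z'^2$, it is admissible for $z'$ and gives no more terms. Otherwise $P'=\lfloor z'^2\rfloor<P$ is admissible for $z'$ and gives the single term $\min\{P',S(1)\}$.

\subsection{Convergence Analysis}
Let $\Um$ be the largest integer $u\geq0$ with $S(u)\geq M/2$.

\begin{assumption}[Correlation and Unimodality]\label{a3}
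For every $u$, $\Pr(U_1\geq u,U_2\geq u)\leq\Pr(U_1\geq u)^2$. Moreover, there is a $\kappa\geq1$ such that, for all integers $\Um<u\leq u'\leq u''$,
\begin{equation}
\kappa\,u'S(u')\geq\min\{uS(u),\,u''S(u'')\}.\label{unimodal}
\end{equation}
\end{assumption}

The first condition holds for all permuted profiles and all i.i.d.\ counts. The second holds with $\kappa=1$ when $uS(u)$ is unimodal above the median. Examples are profiles with two speeds, tails $\Pr(U_1\geq u)=\min\{1,(u_0/u)^a\}$, and log-concave laws such as the Poisson law.

\begin{theorem}\label{upper}
Let Assumptions \ref{a1}--\ref{a3} hold. Let $z\geq2$ and $\Lambda=1+\log_2z$. With the parameters given in Appendix A, MLSyn uses at most $1400\,\kappa\Lambda^4z^2/W(z)$ rounds, and its output satisfies $\E F(\hat\w)-F^*\leq70\,GR/z$.
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

\subsection{Lower Bound}
\begin{theorem}\label{lower}
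Let Assumption \ref{a2} hold, let $z\geq1$, and let $J\leq z^2/(24W(z))$. In every sufficiently large dimension, each $J$-round algorithm has $\E F(\hat\w)-F^*\geq GR/(40z)$ on some problem satisfying Assumption \ref{a1}. This holds even if the subgradients are exact and all counts are announced to the algorithm in advance.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

The hard problem is a direct sum of about $P$ chains, as in \cite{ws}. Each chain alternates about $n=z/\sqrt P$ times between two teams of workers, as in \cite{arjevani,ws}. The new feature is that \emph{each} alternation takes $n$ sequential queries, while the Lipschitz constant remains bounded. A single chain therefore has both the $n$ alternations of the communication lower bound and the $n^2$ sequential steps of Nemirovski's parallel lower bound \cite{nemirovski}. The alternations limit a fast worker, and the total length limits the stragglers.

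\begin{corollary}\label{minimax}
Let Assumptions \ref{a1}--\ref{a3} hold and let $z=GR/\varepsilon\geq50$. For universal constants $c,C>0$,
\begin{equation}
c\,\frac{z^2}{W(z)}\leq J^*(\varepsilon)\leq C\kappa\,(\log z)^4\frac{z^2}{W(z)}.
\end{equation}
The left inequality does not require Assumption \ref{a3}.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{lower} at $z/50$ and Theorem~\ref{upper} at $70z$, and use the monotonicity of $W$.
\end{proof}

\section{Case Studies}
Throughout this section, $z=GR/\varepsilon\geq50$.

\subsection{Joint Effect of Fast Workers and Stragglers}
\begin{corollary}\label{two}
In each round, let $K\geq1$ uniformly chosen workers complete $U_f\geq1$ updates, and let the others complete $U_s\leq U_f$. Then
\begin{equation}
J^*=\tilde\Theta\Big(z+\frac{z^2}{U_f}+\min\Big\{\frac{z^2}K,\frac{\sqrt Mz}K,\frac{z^{4/3}}{K^{2/3}U_s^{1/3}}\Big\}\Big),
\end{equation}
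where the last entry is infinite if $U_s=0$. The lower bound holds without logarithmic factors.
\end{corollary}
\begin{proof}See Appendix C.\end{proof}

Table~\ref{tab} gives the case $K=U_s=1$. Discarding the stragglers amounts to setting $U_s=0$. Discarding the additional updates of the fast worker amounts to setting $U_f=1$. In either case no algorithm improves on the order of serial SGD with one update per round. Using both changes the optimal error after $J$ rounds from $J^{-1/2}$ to $J^{-3/4}$, up to logarithms.

\begin{table}[t]
\centering
\caption{Optimal number of rounds, up to logarithms, for $M\geq z^2$, $K=U_s=1$ and $U_f\geq z^{2/3}$}\label{tab}
\begin{tabular}{lc}
\hline
Updates available to the algorithm & Rounds\\
\hline
One update from every worker & $z^2$\\
All updates of the fast worker only & $z^2$\\
Every completed update & $z^{4/3}$\\
\hline
\end{tabular}
\end{table}

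\textit{Remark:} It matters that the stragglers change. Suppose that a fixed set of at least $\max\{2,M/2\}$ workers always completes $U_s\geq1$ updates. Give all other workers the zero loss and apply Theorem~\ref{lower} to this set. Then $\Omega(z+z^2/U_s)$ rounds are necessary, however fast the others are.

\subsection{A Spread of Speeds}
Consider the permuted profile $U_{(i)}=\lfloor V/i\rfloor$ for an integer $1\leq V\leq M$. Then $S(u)=\lfloor V/u\rfloor$, so $uS(u)\in[V/2,V]$ for $1\leq u\leq V$, and we may take $\kappa=2$.

Taking $P=1$ gives $W(z)\leq\min\{z,V\}$. For any $P$, the first $u=\min\{V,\lfloor z/\sqrt P\rfloor\}$ terms of (\ref{W}) sum to at least $\min\{uP,V/2\}\geq\frac12\min\{z,V\}$. Hence
\begin{equation}
J^*=\tilde\Theta(z+z^2/V).
\end{equation}
This is the same as if every worker were as fast as the fastest.

Now suppose that only the $K$ fastest workers are used, each with $\lfloor V/K\rfloor$ updates. For $M\geq z^2$, Corollary~\ref{two} shows that $\Omega(z^2K/V+z^2/K)$ rounds are necessary. At $V=\lfloor z\rfloor$, every choice of $K$ thus needs $\Omega(z^{3/2})$ rounds, whereas MLSyn needs $\tilde O(z)$.

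\subsection{Exponential Update Times}
Let the counts be i.i.d.\ Poisson with mean $\bar U\geq1$. Then $S(u)\geq M/2$ for $u\leq\lfloor\bar U\rfloor$, and $S(u)\leq Me^{2\bar U-u}$ for all $u$. Using the first bound for every $P$ and the second for $P=1$ gives
\begin{equation}
\tfrac14\min\{z,\bar U\}\leq W(z)\leq\min\{z,\,2\bar U+\ln M+2\}.
\end{equation}
Up to logarithms in $M$ and $z$, a round is therefore worth the same as one in which every worker takes $\lfloor\bar U\rfloor$ steps. Polynomial gains require wider differences in speed than this model produces.

\section{Conclusion}
For convex Lipschitz losses and counts satisfying Assumptions \ref{a2} and \ref{a3} with bounded $\kappa$, a round of heterogeneous synchronization is worth $W(z)$ serial updates, up to logarithms. The joint benefit of fast workers and stragglers observed in \cite{stsyn} can be polynomially large. It is attained by the aggregation rule (\ref{message}), and we make no such claim for plain model averaging.

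Two questions remain. We do not know whether the factor $\kappa$ can be removed for profiles with three or more widely separated speeds. We also do not determine the optimal rates for the smooth losses, convex or nonconvex, covered by \cite{stsyn}.

\onecolumn
\appendices

\section{Proof of Theorem \ref{upper}}
Let $G=R=1$ and $W=W(z)$, and put $\omega=W/(2\kappa\Lambda)$. Note that $\Lambda\geq2$. We first choose the levels, then analyze the local routine and the estimator, and finally analyze the PS recursion.

\begin{lemma}[Choice of Levels]\label{levels}
There are powers of two $k\leq D\leq z$ and an integer $t\geq1$ such that:
\begin{enumerate}
\item[(i)] $D\geq\omega$, and $uS(u)\geq\omega$ for all $u\in\{k,2k,\dots,D\}$;
\item[(ii)] $kt\leq18\Lambda z^2/\omega$;
\item[(iii)] the total count $X$ of a worker over $t$ rounds satisfies $\E[1/(X+1)]\leq2/k$.
\end{enumerate}
\end{lemma}
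\begin{proof}
Take $P=1$ in (\ref{W}) and group the terms into dyadic blocks. Since $S$ is nonincreasing,
\[
W\leq\sum_u u\min\{1,S(u)\},
\]
where $u$ ranges over the at most $\Lambda$ powers of two in $[1,z]$. One of them, which we call $D$, therefore has $D\geq W/\Lambda$ and $DS(D)\geq W/\Lambda$. Let $k\leq D$ be the smallest power of two for which (i) holds. If $k=1$, then $t=1$ satisfies (ii) and (iii), because $\omega\leq D\leq z$.

Assume now that $k\geq2$, so that $(k/2)S(k/2)<\omega$. For $\Um<u\leq k/2$, apply (\ref{unimodal}) with $u'=k/2$ and $u''=D$. Since $DS(D)>\kappa\omega$, it gives $uS(u)<\kappa\omega$. The terms $S(u)$ with $k/2<u\leq k$ sum to less than $\omega$. Hence
\begin{equation}
\sum_{\Um<u\leq k}S(u)\leq\kappa\omega\big(1+\ln(k/2)\big)+\omega\leq\kappa\omega\Lambda=\frac W2.\label{thin}
\end{equation}

Let $\mu=\E\min\{U_1,k\}$ and $P=\lceil z^2/k^2\rceil$, so that $P\leq2z^2/k^2\leq z^2$. We claim that
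\[
\mu\geq\frac{\omega k^2}{2z^2}.
\]
If $P>M$, then $M<z^2/k^2$, and $\mu\geq kS(k)/M\geq\omega k^2/z^2$. If $P\leq M$, then $P$ is admissible in (\ref{W}) and $z/\sqrt P\leq k$. By (\ref{thin}), $W\leq P\min\{\Um,k\}+W/2$. Thus
\[
\mu\geq\tfrac12\min\{\Um,k\}\geq\frac W{4P}\geq\frac{Wk^2}{8z^2},
\]
and the claim follows from $W\geq4\omega$.

Set $t=\lceil8k\Lambda/\mu\rceil\leq9k\Lambda/\mu$. The claim gives (ii). The variable $X/k$ dominates a sum of $t$ independent $[0,1]$-valued variables whose total mean is $t\mu/k\geq8\Lambda$. The Chernoff bound gives $\Pr(X<k)\leq e^{-\Lambda}\leq1/k$, which implies (iii).
\end{proof}

The remaining parameters are
\begin{equation}
\lambda=z,\qquad\theta=\frac1{2D},\qquad\tau=\frac k{20\Lambda^2D},\qquad\alpha=\frac\omega{160\Lambda^2z}.\label{params}
\end{equation}
Let $T$ be the smallest multiple of $t$ with $T\geq320\Lambda^2z^2/\omega$. MLSyn performs $\lceil\log_2z\rceil$ runs. Since $\theta+\tau\leq1$, all PS iterates lie in $\mathcal W$.

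\begin{lemma}[Local Routine]\label{routine}
For a fixed center $\y$, the recursion (\ref{local}) satisfies
\begin{align}
\E\|\h_m^u-\nabla f_m(\y)\|^2&\leq\frac8{u+1}&&(u\geq0),\label{mse}\\
f_m(\w)&\geq f_m(\y)+\langle\E\h_m^u,\w-\y\rangle-\frac8{\lambda u}&&(u\geq1,\ \w\in\mathbb R^d).\label{model}
\end{align}
\end{lemma}
\begin{proof}
We omit $m$ from the vectors. Let $A_i=i(i+1)/2$, and let $\mathbf x^i=\y-\h^{i-1}/\lambda$ be the $i$th query. Then $A_i\h^i=A_{i-1}\h^{i-1}+i\g^i$. In particular, $\E\|\h^i\|^2\leq1$.

Let $\h^*=\nabla f_m(\y)$, $\mathbf p=\y-\h^*/\lambda$ and $\mathbf r^i=\h^i-\h^*$. We have $\mathbf r^{i-1}=-\lambda(\mathbf x^i-\mathbf p)$ and $\h^*\in\partial F_m(\mathbf p)$. Monotonicity of $\partial F_m$ gives $\E\langle\mathbf r^{i-1},\g^i-\h^*\rangle\leq0$. Squaring the identity $A_i\mathbf r^i=A_{i-1}\mathbf r^{i-1}+i(\g^i-\h^*)$ and summing, we obtain
\[
A_u^2\,\E\|\mathbf r^u\|^2\leq4\sum_{i\leq u}i^2\leq4uA_u.
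\]
This proves (\ref{mse}) for $u\geq1$. For $u=0$ it follows from $\|\h^*\|\leq1$.

For (\ref{model}), the definition (\ref{moreau}) gives $F_m(\mathbf x^i)\geq f_m(\y)-\|\h^{i-1}\|^2/(2\lambda)$. Average the subgradient inequalities at the points $\mathbf x^i$ with weights $i/A_u$ and take expectations. For every $\w$,
\[
F_m(\w)\geq f_m(\y)+\langle\E\h^u,\w-\y\rangle+\frac1{2\lambda A_u}\sum_{i=1}^ui\,\E\big[2\langle\g^i,\h^{i-1}\rangle-\|\h^{i-1}\|^2\big].
\]
Expanding (\ref{local}) gives
\[
i\big[2\langle\g^i,\h^{i-1}\rangle-\|\h^{i-1}\|^2\big]=A_i\|\h^i\|^2-A_{i-1}\|\h^{i-1}\|^2-\frac{i^2}{A_i}\|\g^i-\h^{i-1}\|^2.
\]
Here $i^2/A_i\leq2$ and $\E\|\g^i-\h^{i-1}\|^2\leq4$. By telescoping and Jensen's inequality, the sum is at least $A_u\|\E\h^u\|^2-8u$. Therefore
\[
F_m(\w)\geq f_m(\y)+\langle\E\h^u,\w-\y\rangle+\frac{\|\E\h^u\|^2}{2\lambda}-\frac8{\lambda u}.
\]
Take Moreau envelopes of both sides in $\w$. The envelope of an affine function with slope $\h$ is that function minus $\|\h\|^2/(2\lambda)$. This proves (\ref{model}).
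\end{proof}

Consider a descent round with center $\y$. For the analysis, extend every worker's run to $D$ steps, whether or not these steps are executed. Given the past, the extended runs are independent of the current counts. Define
\[
\bar\g_m=\E[\h_m^D\mid\text{past}],\qquad\delta=\frac8{\lambda D},\qquad\ell_m(\w)=f_m(\y)+\langle\bar\g_m,\w-\y\rangle-\delta.
\]
Let $\bar\g$ and $\ell$ be the averages of $\bar\g_m$ and $\ell_m$ over $m$. Lemma~\ref{routine} gives $\ell_m\leq f_m$ and $\|\bar\g_m-\nabla f_m(\y)\|^2\leq8/D$. By smoothness and Young's inequality,
\begin{equation}
\ell(\w)\leq f(\w)\leq\ell(\w)+\lambda\|\w-\y\|^2+2\delta.\label{sandwich}
\end{equation}
Also, $f_m-\ell_m$ is nonnegative and $\lambda$-smooth on $\mathbb R^d$, so
\begin{equation}
\|\nabla f_m(\ws)-\bar\g_m\|^2\leq2\lambda\big(f_m(\ws)-\ell_m(\ws)\big).\label{coco}
\end{equation}

\begin{lemma}[Estimator]\label{variance}
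In each descent round, $\E[\g\mid\mathrm{past}]=\bar\g$, and
\[
\E\|\g-\bar\g\|^2\leq\frac{160\Lambda^2}\omega+\frac{16\lambda k}\omega\,\E\big[f(\ws)-\ell(\ws)\big].
\]
\end{lemma}
\begin{proof}
Fix a level $u$. Let $I_m=\mathbf 1\{U_m\geq u\}$ and $p=S(u)/M$. By Assumptions \ref{a2} and \ref{a3}, distinct indicators have a common covariance $-\chi$ with $0\leq\chi\leq p^2$. For fixed vectors $\mathbf d_m$, it follows that
\begin{equation}
\E\Big\|\sum_m\frac{I_m-p}{S(u)}\mathbf d_m\Big\|^2=\frac{(p-p^2+\chi)\sum_m\|\mathbf d_m\|^2-\chi\|\sum_m\mathbf d_m\|^2}{S(u)^2}\leq\frac1{S(u)}\cdot\frac1M\sum_m\|\mathbf d_m\|^2.\label{sampling}
\end{equation}
Let $\boldsymbol\xi_u$ denote the centered sum on the left, with $\mathbf d_m=\h_m^k-\cc_m$ for $u=k$ and $\mathbf d_m=\h_m^u-\h_m^{u/2}$ for $u>k$. Telescoping in (\ref{message}) gives
\[
\g-\bar\g=\boldsymbol\xi_k+\Big[\sum_{u\in\{2k,\dots,D\}}\boldsymbol\xi_u+\frac1M\sum_m(\h_m^D-\bar\g_m)\Big].
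\]
Every term has conditional mean zero, which proves the first assertion.

For $u>k$, (\ref{mse}), (\ref{sampling}) and Lemma~\ref{levels}(i) give $\E\|\boldsymbol\xi_u\|^2\leq48/(uS(u))\leq48/\omega$. The final average has second moment at most $8/D\leq8/\omega$. The bracket contains at most $\Lambda$ such terms, so its second moment is at most $48\Lambda^2/\omega$.

For the base level, write
\[
\h_m^k-\cc_m=\big(\h_m^k-\nabla f_m(\y)\big)+\big(\nabla f_m(\y)-\bar\g_m\big)+\big(\bar\g_m-\nabla f_m(\ws)\big)+\big(\nabla f_m(\ws)-\cc_m\big).
\]
The first two differences each have second moment at most $8/k$. The third is bounded by (\ref{coco}). The counts of the snapshot rounds are independent of $\ws$ and of the samples. So by (\ref{mse}) and Lemma~\ref{levels}(iii), the fourth has second moment at most $16/k$. Using (\ref{sampling}) and $S(k)\geq\omega/k$, we obtain
\[
\E\|\boldsymbol\xi_k\|^2\leq\frac{128}\omega+\frac{8\lambda k}\omega\,\E\big[f(\ws)-\ell(\ws)\big].
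\]
The result follows from $\|\mathbf a+\mathbf b\|^2\leq2\|\mathbf a\|^2+2\|\mathbf b\|^2$ and $256+96\Lambda^2\leq160\Lambda^2$.
\end{proof}

\textbf{One step.} Let $\w^*$ minimize $f$ over $\mathcal W$. Put $d_j=\|\vv^j-\w^*\|^2$ and $\mathbf s=\vv^{j+1}-\vv^j$. Since $\w^{j+1}-\y=\theta\mathbf s$ and $\ell$ is affine, (\ref{sandwich}) gives
\begin{equation}
f(\w^{j+1})\leq\theta\ell(\vv^{j+1})+\tau\ell(\ws)+(1-\theta-\tau)f(\w^j)+\lambda\theta^2\|\mathbf s\|^2+2\delta.\label{step1}
\end{equation}
The projection step gives $2\alpha\langle\g,\vv^{j+1}-\w^*\rangle\leq d_j-d_{j+1}-\|\mathbf s\|^2$. Young's inequality gives $\langle\bar\g-\g,\mathbf s\rangle\leq\alpha\|\g-\bar\g\|^2+\|\mathbf s\|^2/(4\alpha)$. Since $\ell(\w^*)\leq f(\w^*)$, these imply
\begin{equation}
\ell(\vv^{j+1})\leq f(\w^*)+\frac{d_j-d_{j+1}}{2\alpha}-\frac{\|\mathbf s\|^2}{4\alpha}+\alpha\|\g-\bar\g\|^2+\langle\bar\g-\g,\vv^j-\w^*\rangle.\label{step2}
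\end{equation}
The last term has mean zero. By (\ref{params}) and $\omega\leq D$,
\[
\lambda\theta\leq\frac1{4\alpha},\qquad\theta\alpha\,\frac{16\lambda k}\omega=\tau,\qquad\alpha\,\frac{160\Lambda^2}\omega=\frac1z,\qquad2\delta=\frac{32\theta}z.
\]
Substitute (\ref{step2}) into (\ref{step1}), take expectations and apply Lemma~\ref{variance}. The $\|\mathbf s\|^2$ terms have a nonpositive sum, and the terms in $\ell(\ws)$ cancel. Writing $\Delta(\w)=\E f(\w)-f(\w^*)$, we obtain
\begin{equation}
\Delta(\w^{j+1})\leq\tau\Delta(\ws)+(1-\theta-\tau)\Delta(\w^j)+\frac\theta{2\alpha}\E[d_j-d_{j+1}]+\frac{33\theta}z.\label{step3}
\end{equation}

\textbf{One run.} Let $\Sigma=\sum_{j=1}^T\Delta(\w^j)$, and recall that $\Delta\geq0$ on $\mathcal W$. By convexity, the snapshot terms $\Delta(\ws)$ over the $T$ steps sum to at most $t\Delta(\w^0)+\Sigma$. Summing (\ref{step3}) and using $d_0\leq4$ gives
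\[
\frac\Sigma T\leq\frac{1+\tau t}{\theta T}\Delta(\w^0)+\frac2{\alpha T}+\frac{33}z.
\]
By Lemma~\ref{levels},
\[
\frac{1+\tau t}\theta=2D+\frac{kt}{10\Lambda^2}\leq\frac{3z^2}\omega\leq\frac T2.
\]
Also $2/(\alpha T)\leq1/z$. The output of the run therefore has $\Delta\leq\frac12\Delta(\w^0)+34/z$.

\textbf{All runs.} Initially $\Delta(\mathbf 0)\leq1$. After $\lceil\log_2z\rceil$ runs, $\Delta\leq69/z$. Since $F-\frac1{2z}\leq f\leq F$, the expected error in $F$ is at most $70/z$. Each run takes $2T$ rounds, and $T\leq329\Lambda^2z^2/\omega$ by Lemma~\ref{levels}(ii). The total number of rounds is at most $658\Lambda^3z^2/\omega\leq1400\,\kappa\Lambda^4z^2/W$. \hfill$\square$

\section{Proof of Theorem \ref{lower}}
Let $G=R=1$, and let $P$ attain the minimum in (\ref{W}). Set
\[
n=\lfloor z/\sqrt P\rfloor,\quad Q=\max\{1,\lfloor P/2\rfloor\},\quad N=2n^2,\quad b=\frac1{2n\sqrt Q},\quad\gamma=\frac b{100N},\quad\beta=\frac\gamma{2n+1}.
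\]
Then $P/3\leq Q\leq P$, $2Q\leq M$ and $n\geq z/(2\sqrt P)$. Consequently,
\begin{equation}
QN\geq\frac{z^2}6,\qquad b\geq\frac1{2z}.\label{sizes}
\end{equation}
Form $2Q$ disjoint teams of $q=\lfloor M/(2Q)\rfloor\geq M/(4Q)$ workers. Group them into $Q$ pairs, each consisting of an \emph{odd} team and an \emph{even} team. Any remaining workers have the zero loss. Draw $QN$ uniformly random orthonormal directions in $\mathbb R^d$, and give $N$ of them to each pair.

\textbf{The losses of one pair.} Let its directions be $\e_1,\dots,\e_N$. Index $i\geq1$ belongs to \emph{stage} $\lceil i/n\rceil$, so there are $2n$ stages of length $n$. Define the linear forms
\[
x_i(\w)=\begin{cases}\langle\e_i,\w\rangle/\sqrt n,&n\text{ divides }i,\\ \langle\e_i,\w\rangle,&\text{otherwise.}\end{cases}
\]
Put $a_0=b$ and $a_r=x_{rn}$ for $1\leq r\leq2n$. Set $p_0=0$. For an index $i$ in stage $r$, set
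\[
p_i=\sum_{\substack{1\leq s<r\\ s\equiv r\ (\mathrm{mod}\ 2)}}(a_{s-1}-a_s)+a_{r-1}-x_i.
\]
A team \emph{owns} the index $0$ and the indices in the stages of its parity. Its workers have the loss
\begin{equation}
F_m(\w)=\frac12\max_{i\text{ owned}}\big\{p_i(\w)+\gamma(N-i)\|\w\|\big\}.\label{hard}
\end{equation}
The oracle returns the gradient of the maximizing term with the smallest index, using $\mathbf 0$ as the subgradient of the norm at the origin.

This loss is convex and nonnegative. Each $p_i$ involves $x_i$ and at most $2n-1$ further distinct forms $a_s$, so $\|\nabla p_i\|^2\leq3$. Since $\gamma N\leq1/200$, all answers have norm at most one. Thus Assumption~\ref{a1} holds.

Consider the point in the span of the $QN$ directions at which every form $x_i$ of every pair equals $b$. Its squared norm is $Q\cdot2n(2n-1)b^2\leq1$, and all $p_i$ vanish there. Hence
\begin{equation}
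F^*\leq\frac{\gamma N}2=\frac b{200}.\label{opt}
\end{equation}
On the other hand, the even team owns $N$ and the odd team owns $N-n$. By telescoping, $p_N+p_{N-n}=b-x_N$. Therefore, for all $\w$,
\begin{equation}
F(\w)\geq\frac1{8Q}\sum_{\text{pairs}}\max\{0,\,b-x_N(\w)\}.\label{gap}
\end{equation}

\textbf{What one query reveals.} For $0\leq\pi\leq N$ and a given team, let $\pi^+=\pi+1$ if $\pi<N$ and the team owns $\pi+1$. Let $\pi^+=\pi$ otherwise.

\begin{lemma}\label{chain}
If $|\langle\e_i,\w\rangle|\leq\beta\|\w\|$ for all $i>\pi$, then the smallest maximizing index in (\ref{hard}) is at most $\pi^+$.
\end{lemma}
\begin{proof}
The case $\pi=N$ is trivial. Otherwise let $r$ be the stage of $\pi+1$. If the team owns $\pi+1$, put $i_0=\pi+1$. If it does not, put $i_0=(r-1)n$. In both cases the team owns $i_0$, and $i_0\leq\pi^+$.

Let $i>\pi^+$ be an owned index. In the first case, both $p_i$ and $p_{i_0}$ equal
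\[
\sum_{s<r,\ s\equiv r}(a_{s-1}-a_s)+a_{r-1}
\]
plus signed forms with indices above $\pi$. In the second case,
\[
p_{i_0}=\sum_{s<r,\ s\not\equiv r}(a_{s-1}-a_s),
\]
and $p_i$ equals this sum plus signed forms with indices at least $rn>\pi$.

In either case, $p_i-p_{i_0}$ is a signed sum of at most $2n+1$ forms with indices above $\pi$. Hence $p_i(\w)-p_{i_0}(\w)\leq(2n+1)\beta\|\w\|=\gamma\|\w\|$. Since $i>i_0$, the term with index $i$ in (\ref{hard}) does not exceed the term with index $i_0$.
\end{proof}

\textbf{Progress over the rounds.} For each pair we define a pointer that depends only on the counts. Initially $\pi^0=0$. In round $j=0,\dots,J-1$, every worker of the pair starts with a private pointer equal to $\pi^j$, and applies $\pi\mapsto\pi^+$ once for each of its $U_m^j$ updates. Let $\pi^{j+1}$ be the largest resulting value.

Only the team that owns $\pi^j+1$ can advance, and it stops at the end of the current stage. Thus $\pi^{j+1}-\pi^j$ is at most the maximum of $\min\{U_m^j,n\}$ over one team. This team is determined by the earlier rounds. By Assumption~\ref{a2} and a union bound,
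\[
\E[\pi^{j+1}-\pi^j]\leq\sum_{u=1}^n\min\Big\{1,\frac{qS(u)}M\Big\}\leq\frac1Q\sum_{u=1}^n\min\{P,S(u)\}=\frac{W(z)}Q.
\]
Markov's inequality and (\ref{sizes}) give, for each pair,
\begin{equation}
\Pr(\pi^J=N)\leq\frac{JW(z)}{QN}\leq\frac14.\label{unfinished}
\end{equation}

\textbf{Arbitrary algorithms.} We use the standard random-rotation argument \cite{ws,graph}. Condition on all counts and on the algorithm's random seed. Consider an \emph{ideal} execution, in which a query made with private pointer $\pi$ is answered using only the terms of (\ref{hard}) with indices at most $\pi^+$. Such an answer depends only on the query and on $\e_1,\dots,\e_{\pi^+}$.

For a query in round $j$, call a direction \emph{exposed} in either of two cases. The first is that its index is at most the pointer $\pi^j$ of its pair. The second is that it belongs to the querying worker's pair and its index is at most that worker's current private pointer. For the output, use the pointers $\pi^J$. By induction, each ideal query, and the ideal output, is a function of its exposed directions.

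Given those directions, any other direction $\e$ is uniform on the unit sphere of a subspace of dimension at least $d-QN$. If $\w$ is the query or output in question, Chebyshev's inequality gives
\[
\Pr\big(|\langle\e,\w\rangle|>\beta\|\w\|\big)\leq\frac1{\beta^2(d-QN)}.
\]
Let $\mathcal E$ be the event that no such violation occurs for any ideal query or for the ideal output. A union bound gives
\[
\Pr(\mathcal E^c)\leq\E\min\Big\{1,\ \frac{QN\big(1+\sum_{j,m}U_m^j\big)}{\beta^2(d-QN)}\Big\}.
\]
The right side does not depend on the algorithm. By dominated convergence, it is at most $1/4$ for all large $d$. On $\mathcal E$, Lemma~\ref{chain} and induction over the queries show that the real and ideal executions coincide.

By (\ref{unfinished}), for each pair the event $\mathcal E\cap\{\pi^J<N\}$ has probability at least $1/2$. On this event $\e_N$ is not exposed at the output, so $x_N(\hat\w)\leq\beta\leq b/100$. Combining (\ref{sizes}), (\ref{opt}) and (\ref{gap}),
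\[
\E[F(\hat\w)-F^*]\geq\frac{0.99\,b}{16}-\frac b{200}\geq\frac b{20}\geq\frac1{40z}.
\]
The expectation includes the random directions, so the bound holds for some fixed choice of them. \hfill$\square$

\section{Proof of Corollary \ref{two}}
Here $S(u)=M$ for $u\leq U_s$, $S(u)=K$ for $U_s<u\leq U_f$, and $S(u)=0$ for $u>U_f$. Assumption~\ref{a3} holds with $\kappa=1$. The sum in (\ref{W}) is within universal factors of
\[
Y(P)=P\min\{U_s,z/\sqrt P\}+\min\{P,K\}\min\{U_f,z/\sqrt P\}.
\]
Let
\[
P_0=\min\{M,\ z^2,\ (Kz/U_s)^{2/3}\},\qquad Y_0=\min\{z,\ U_f,\ Kz/\sqrt{P_0}\}.
\]
We show that $\min_PY(P)\asymp Y_0$.

If $P\leq P_0$, the second summand of $Y(P)$ is at least $Y_0$. If an admissible $P$ exceeds $P_0$, then $P_0=(Kz/U_s)^{2/3}$. The first summand is then at least $\min\{P_0U_s,z\}=\min\{Kz/\sqrt{P_0},z\}\geq Y_0$.

Conversely, $Y(1)\leq2\min\{z,U_f\}$. This suffices unless $Kz/\sqrt{P_0}<z$. In that case $P_0>1$, so $P=\lfloor P_0\rfloor$ is admissible, and
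\[
Y(P)\leq P_0U_s+\frac{Kz}{\sqrt P}\leq(1+\sqrt2)\frac{Kz}{\sqrt{P_0}}.
\]
Hence $z^2/W(z)\asymp z+z^2/U_f+z\sqrt{P_0}/K$. The result follows from Corollary~\ref{minimax}. \hfill$\square$

\end{document}
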